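# A Short Proof of Consistency for Effects-Nested Multi-Level Heterogeneity Analysis under Explicit Separability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In effects-nested heterogeneity analysis, a coarse and a fine mixture of regressions are fitted to the same data, and a group penalty links their important variables. Wang, Zhang and Ma state that the penalized likelihood has a local maximizer that is consistent, estimates the subgroup-specific effects at a faster rate, and selects the correct variables. We give a short proof of these three conclusions at the stated rates. We assume a bounded fixed design, balanced and sufficiently separable components, a regular target for the misspecified upper level, and tuning parameters above the noise level. The number of subgroups may diverge. The proof uses the ascent property of the EM algorithm and a comparison with least squares on the latent labels. Only part of the original list of conditions was available to us, so we state our own in full and do not claim that the original ones imply them.

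*Key words and phrases:* EM algorithm, Mixture of regressions, Nested effects, Selection consistency.

## 1. Introduction

Finite mixtures of regressions describe populations in which different groups follow different models. With many covariates, they are usually fitted with a penalty (Khalili and Chen, 2007). Wang, Zhang and Ma (in press), hereafter WZM, fit two such mixtures jointly. The upper level has few groups and uses $s_1$ variables. The lower level has more subgroups and uses $s_2$ further variables. Their Theorem 1 gives a rate for the whole parameter, a rate involving only $s_2$ for the additional effects, and recovery of both sets of variables.

The closest earlier theory is that of Hao et al. (2018) and Li et al. (2023), who study penalized mixtures under a separability condition. Following Balakrishnan et al. (2017), Hao et al. combine gradient stability of a population EM objective, restricted strong concavity, and a bound on the statistical error.

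The argument given here is organized differently. First, the EM update of the oracle model is an explicit weighted least squares fit, and it maps a small ball into its interior. Since EM increases the likelihood, a maximizer over that ball is a local maximizer. No Hessian, concavity estimate, or uniform law of large numbers is needed. Second, the lower-level estimate is compared with least squares on the latent labels, whose conditional law is exactly Gaussian. One identity then gives both the faster rate and the bound needed for selection. Third, the penalty enters only in a final deterministic step, and no irrepresentable condition is used.

Several ingredients are borrowed. EM ascent is due to Dempster et al. (1977), and contraction of EM near the truth is the theme of Balakrishnan et al. (2017). Our Lemma 2 is a pathwise relative of the gradient stability lemma of Hao et al. (2018). Passing from an oracle estimator to a penalized local maximizer follows Fan and Li (2001) and Fan and Lv (2011). An oracle that knows the groups is also used by Ma and Huang (2017).

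One limitation should be stated plainly. WZM place their six conditions and their proof in a supplement, of which only Condition 1 and the first part of Condition 2 were available to us. We prove all three of their conclusions, with their rates and signal requirements, under Conditions 1–5 of Section S1.1 and a noise-level lower bound on the tuning parameters. We have not verified that their hypotheses imply ours, nor compared the two proofs line by line.

## 2. Model

### 2.1 Data and Model Settings

The design $X=(x_{ij})\in\mathbb R^{n\times p}$ is fixed, with rows $x_i^\top$ and columns $X_j$. The responses are independent, with
$$y_i\sim\sum_{k=1}^{K_l}\pi_k^{l*}\,N\big(x_i^\top(\alpha_k^*+\gamma_k^*),(\sigma_k^{l*})^2\big).$$
Every $\alpha_k^*$ has support $\mathcal S_1$, and every $\gamma_k^*$ has support $\mathcal S_2$. These sets are disjoint and nonempty, with sizes $s_1$ and $s_2$. Put $\mathcal S=\mathcal S_1\cup\mathcal S_2$ and $s=s_1+s_2$.

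The upper level is a Gaussian mixture of $K_u<K_l$ regressions and is generally misspecified. Its target $(\beta_k^*,\sigma_k^{u*},\pi_k^{u*})_{k\le K_u}$ maximizes the expected log-likelihood among mixtures with coefficients supported on $\mathcal S_1$. This is our reading of (3.6) in WZM, and only its first-order conditions are used.

### 2.2 The Effects-nested Objective

Let $\Omega$ collect $\beta,\alpha,\gamma,\sigma^u,\sigma^l$. Let $\mathcal L^u$ and $\mathcal L^l$ be the two log-likelihoods divided by $n$. The objective is
$$\mathcal L^u(\beta,\sigma^u,\pi^u)+\mathcal L^l(\alpha+\gamma,\sigma^l,\pi^l)-\sum_{j=1}^pP\big(\|(\beta_{\cdot j},\alpha_{\cdot j})\|,\lambda_1\big)-\sum_{j=1}^pP\big(\|\gamma_{\cdot j}\|,\lambda_2\big),\tag{2.1}$$
where $\|\cdot\|$ is the Euclidean norm and $\beta_{\cdot j}=(\beta_{kj})_k$. WZM also require $\alpha_{kj}\gamma_{kj}=0$. The point constructed below satisfies this constraint, and it is a local maximizer whether or not the constraint is imposed.

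## 3. Statistical Properties

Define
$$\rho_1=\sqrt{K_l^3s\log p/n},\qquad \rho_2=\sqrt{K_l^3s_2\log p/n}.$$
Conditions 1–5 concern, in order, the variances and mixing probabilities, the design, the upper-level target, separability, and the penalty.

**Theorem 1.** *Suppose that Conditions 1–5 (Section S1.1) hold, $\rho_1=O(\lambda_1)$, $\rho_2=O(\lambda_2)$, and $\min(\lambda_1,\lambda_2)\ge A\sqrt{\log p/n}$ for a sufficiently large constant $A$. Suppose that the nonzero entries of $\beta^*$ and $\alpha^*$ exceed $(a+0.5)\lambda_1$ in absolute value, and those of $\gamma^*$ exceed $(a+0.5)\lambda_2$, with $a$ as in Condition 5. Then, with probability tending to one, (2.1) has a local maximizer such that:*

1. *(Estimation) $\|\widehat\Omega-\Omega^*\|\le\rho_1$;*
2. *(Heterogeneous effects) $\|\widehat\gamma-\gamma^*\|\le\rho_2$;*
3. *(Selection) every $\widehat\alpha_k$ has support $\mathcal S_1$, and every $\widehat\gamma_k$ has support $\mathcal S_2$.*

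The proof is in Section S1.3, and it shows that the two errors are in fact $o_P(\rho_1)$ and $o_P(\rho_2)$. The requirement involving $A$ is automatic when $K_ls_2\to\infty$. Otherwise, it only restricts the constants implicit in $\rho_1=O(\lambda_1)$ and $\rho_2=O(\lambda_2)$.

## 4. Discussion

The proof separates the roles of the assumptions. Separability gives existence and the overall rate. Correct specification of the lower level gives the faster rate for $\gamma$. A bound on the upper-level population score keeps the variables outside $\mathcal S_1$ out of the coarse model. Section S2 shows that the conditions can hold together, even with $s_1\gg s_2\log p$, and that the score bound cannot simply be dropped.

When $s$ is of order $K_ls_2\log p$ or larger, Condition 4 requires the overlap between subgroups to vanish. That range with non-vanishing overlap is not covered here.

## Supplementary Materials

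## S1 Proofs

### S1.1 Conditions

We treat the levels together. A *level* is a pair $(K,\mathcal A)$, equal to $(K_u,\mathcal S_1)$ or $(K_l,\mathcal S)$. Its oracle model has parameter $\theta=(b_k,\sigma_k,\pi_k)_{k\le K}$, with $b_k\in\mathbb R^{\mathcal A}$ and $\pi$ in the simplex. Write $\mathcal L(\theta)$ for its log-likelihood divided by $n$, and $\theta^*$ for its target. With $\phi$ the standard normal density, define
$$r_{ik}(\theta)=y_i-x_{i\mathcal A}^\top b_k,\qquad g_{ik}(\theta)=\log\{\pi_k\sigma_k^{-1}\phi(r_{ik}/\sigma_k)\},\qquad L_{ik}(\theta)=\frac{\exp g_{ik}}{\sum_m\exp g_{im}}.$$
Put $e_{ik}=r_{ik}(\theta^*)$ and $L_{ik}^*=L_{ik}(\theta^*)$. The score for variable $j\le p$ is
$$U_j(\theta)=\Big(\frac1{n\sigma_k^2}\sum_i x_{ij}L_{ik}(\theta)r_{ik}(\theta)\Big)_{k\le K}.$$
Expectations are under the true law of the data. At both levels, the first-order conditions for $\theta^*$ are
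$$\sum_iEL_{ik}^*=n\pi_k^*,\qquad \sum_iE\{L_{ik}^*(e_{ik}^2-\sigma_k^{*2})\}=0,\qquad \sum_iE(L_{ik}^*e_{ik})\,x_{i\mathcal A}=0.\tag{S.1}$$

Each level has a scale $\tau$. It equals $1$ at the lower level, and $1\le\tau=o(\sqrt{\log p})$ at the upper level. We measure $y,b,\sigma$ in units of $\tau$, except in Condition 3(iii) and where stated otherwise.

**Condition 1.** At each level, $\kappa_1\le\sigma_k^*\le\kappa_2$ and $\pi_k^*\ge\kappa_1/K$, for positive constants $\kappa_1,\kappa_2$.

With $\tau=1$, the variance bounds are those of WZM. Their bound on the coefficients is not needed.

**Condition 2.** For positive constants $M$ and $C_0$, $|x_{ij}|\le M$ and $\lambda_{\min}(X_{\mathcal S}^\top X_{\mathcal S}/n)\ge C_0$. Also, $p\to\infty$ and $\rho_1\to0$.

WZM assume $\lambda_{\min}(X_{\mathcal S}^\top G_kX_{\mathcal S}/n)\ge C_0$, where $G_k$ is the diagonal matrix of expected posterior probabilities. At the true parameter $G_k=\pi_k^{l*}I$. Their assumption therefore implies our eigenvalue bound and $\pi_k^{l*}\ge C_0/M^2$. In particular it keeps $K_l$ bounded, which ours does not.

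Let $\Sigma=X_{\mathcal A}^\top X_{\mathcal A}/n$ and $v_i=\Sigma^{-1/2}x_{i\mathcal A}$, so that $n^{-1}\sum_iv_iv_i^\top=I$ and $\|v_i\|^2\le M^2s/C_0$. Define $\mu$ by
$$\mu^4=\max_{\|u\|=1}n^{-1}\sum_i(u^\top v_i)^4,\qquad\text{so that}\quad 1\le\mu^4\le M^2s/C_0.$$

**Condition 3.** At the upper level:

(i) $n^{-1}\sum_iE(L_{ik}^*)v_iv_i^\top\succeq(\kappa_1/K)I$ for every $k$;

(ii) $n^{-1}\sum_{i,k}E(L_{ik}^*e_{ik}^4)=O(s)$;

(iii) $\max_{j\notin\mathcal S_1}\|EU_j(\theta^*)\|\le\lambda_1/2$.

These properties are automatic at a correctly specified level. In particular, the lower level satisfies (i) and (ii), and has $EU_j(\theta^*)=0$ for all $j$.

Put $\delta_k=\Sigma^{1/2}(b_k-b_k^*)$ and
$$N(\theta)^2=\sum_k\big\{\|\delta_k\|^2+(\sigma_k-\sigma_k^*)^2+K^2(\pi_k-\pi_k^*)^2\big\}.$$
Let $B=\{\theta:N(\theta)\le h\}$, where $h=K\sqrt{s\log p/n}\to0$. For large $n$, $B$ is compact and convex, and on it $\sigma_k\ge\kappa_1/2$ and $\pi_k\ge\kappa_1/(2K)$. With $R_{ik}=1+\sup_B|r_{ik}|$, define the overlap $\eta$ by
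$$w_i=\sup_{\theta\in B}\sum_{m\ne k}L_{im}(\theta)L_{ik}(\theta)(R_{im}+R_{ik})^4,\qquad \eta^4=\frac1n\sum_iEw_i^4,$$
where the sum is over ordered pairs $(m,k)$.

**Condition 4.** (i) At each level, $K\mu^2\eta\le c_0$, where $c_0$ is a sufficiently small constant depending on $\kappa_1,\kappa_2,M,C_0$.

(ii) At the lower level, $s\{\eta+(K\mu^2\eta)^2\}=o(Ks_2\log p)$.

This is a moment version of the separability conditions of Hao et al. (2018) and Li et al. (2023), which bound each product $L_{im}L_{ik}$ pointwise. Both parts hold for every admissible design if $Ks\eta$ is below a small constant. Part (ii) follows from (i) if $s=o(K_ls_2\log p)$.

**Condition 5.** $P(0,\lambda)=0$, $P(t,\lambda)/t\to\lambda$ as $t\downarrow0$, and $P(\cdot,\lambda)$ is constant on $[a\lambda,\infty)$ for some constant $a>0$.

SCAD and MCP satisfy this condition.

### S1.2 Two Lemmas

Below, $C$ denotes constants depending only on $\kappa_1,\kappa_2,M,C_0$, and "w.h.p." means with probability tending to one. For $q\in\mathbb R^n$, write $|q|_t=(n^{-1}\sum_i|q_i|^t)^{1/t}$.

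Besides the symmetrization, Khintchine and Efron–Stein inequalities, we use two standard facts.

- **Matrix Chernoff bound** (Tropp, 2012). If $Y_i$ are independent $d\times d$ matrices with $0\preceq Y_i\preceq RI$ and $\sum_iEY_i\succeq\nu I$, then $\sum_iY_i\succeq(\nu/2)I$ with probability at least $1-d\exp\{-\nu/(8R)\}$.
- **Gaussian concentration** (Boucheron et al., 2013). If $G$ is a centered Gaussian vector with $E\|G\|^2\le\nu$, then $\Pr\{\|G\|>(1+t)\sqrt\nu\}\le \exp(-t^2/2)$ for $t>0$.

The first lemma is a form of Nemirovski's inequality (see Dümbgen et al., 2010).

**Lemma 1.** *Let $\xi_i\in\mathbb R^K$ be independent and centered, with $\sum_iE\|\xi_i\|^2\le\nu$. For $p\ge8$, with probability at least $1-1/\log p$,*
$$T:=\max_{j\le p}\Big\|\sum_ix_{ij}\xi_i\Big\|\le7M\sqrt{\nu\log p}.$$

*Proof.* Take $M=1$ and $t=\log p$, and let $\epsilon_i$ be independent random signs. Khintchine's inequality in each coordinate and Minkowski's inequality give
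$$\Big(E_\epsilon\Big\|\sum_i\epsilon_ix_{ij}\xi_i\Big\|^t\Big)^{2/t}\le t\sum_i\|\xi_i\|^2.$$
Symmetrizing and bounding the maximum by the $\ell_t$ norm, we get $ET\le2p^{1/t}\sqrt{t\nu}\le6\sqrt{t\nu}$. Replacing $\xi_i$ by an independent copy $\xi_i'$ changes $T$ by at most $\|\xi_i-\xi_i'\|$. Hence $\operatorname{Var}T\le\nu$ by the Efron–Stein inequality, and Chebyshev's inequality finishes the proof. ∎

**Lemma 2.** *W.h.p., $|w|_2\le2\eta$, and the following hold for all $\theta\in B$, with $\Delta_{ik}=L_{ik}(\theta)-L_{ik}^*$:*

(a) $|\Delta_{ik}|\le4w_i$;

(b) $n^{-1}\sum_{i,k}R_{ik}^2|\Delta_{ik}|\le C\mu\eta N(\theta)$;

(c) $\big\|\big(n^{-1}\sum_i\Delta_{ik}t_{ik}v_i\big)_{k\le K}\big\|\le C\mu^2\eta N(\theta)$ *whenever* $|t_{ik}|\le R_{ik}^2$.

*Proof.* The variable $|w|_2^2$ has mean at most $\eta^2$ and variance at most $\eta^4/n$. This gives the first claim.

Part (a) is trivial if $w_i\ge1/4$. Otherwise, $L_{ik}(1-L_{ik})\le w_i<1/4$ on the connected set $B$. So $L_{ik}$ never equals $1/2$, and it stays in $[0,2w_i]$ or in $[1-2w_i,1]$.

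For $u=(u_k)_{k\le K}$, put $q_i(u)=\{\sum_k(u_k^\top v_i)^2\}^{1/2}$. Minkowski's inequality gives $|q(u)|_4\le\mu\|u\|$. Differentiating along the segment from $\theta^*$ to $\theta$, we have
$$\dot L_{ik}=\sum_{m\ne k}L_{im}L_{ik}(\dot g_{ik}-\dot g_{im}),\qquad |\dot g_{ik}|\le CR_{ik}^2\{N(\theta)+q_i(\delta)\}.$$
Therefore
$$\sum_kR_{ik}^2|\Delta_{ik}|\le Cw_i\{N(\theta)+q_i(\delta)\}.$$
By Hölder's inequality with exponents $2,4,4$, any nonnegative $q$ satisfies
$$n^{-1}\sum_{i,k}R_{ik}^2|\Delta_{ik}|q_i\le C\eta\mu N(\theta)|q|_4.$$
Taking $q_i=1$ gives (b). Taking $q=q(u)$ and maximizing over $\|u\|=1$ gives (c). ∎

### S1.3 Proof of Theorem 1

**Step 1: EM maps $B$ into its interior.** Fix a level. For $\theta\in B$, define
$$H_k=\frac1n\sum_iL_{ik}(\theta)v_iv_i^\top,\qquad (m_{k0},m_{k1},m_{k2})=\frac1n\sum_iL_{ik}(\theta)\big(1,\ e_{ik}^2-\sigma_k^{*2},\ e_{ik}v_i\big)-(\pi_k^*,0,0).$$
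Let $m(\theta)$ stack the latter quantities over $k$. By (S.1), $Em(\theta^*)=0$. Independence, (S.1) and Condition 3(ii) give $E\|m(\theta^*)\|^2=O(s/n)$. By Lemma 2(b,c), w.h.p.,
$$\|m(\theta)\|\le\|m(\theta^*)\|+C\mu^2\eta N(\theta)\quad\text{for all }\theta\in B.\tag{S.2}$$

By Condition 3(i) and the matrix Chernoff bound, all $H_k(\theta^*)\succeq\kappa_1I/(2K)$ except with probability at most $Ks\exp\{-n/(CKs)\}$. This tends to zero by Condition 2. Lemma 2(a) and the Cauchy–Schwarz inequality bound the operator norm of $H_k(\theta)-H_k(\theta^*)$ by $8\mu^2\eta$. For small $c_0$, it follows that $H_k\succeq\kappa_1I/(4K)$ throughout $B$.

The EM update $\theta^+$ maximizes $Q(\theta')=n^{-1}\sum_{i,k}L_{ik}(\theta)g_{ik}(\theta')$. Weighted least squares gives
$$\pi_k^+-\pi_k^*=m_{k0},\qquad \delta_k^+=H_k^{-1}m_{k2},\qquad \pi_k^+\{(\sigma_k^+)^2-\sigma_k^{*2}\}=m_{k1}-m_{k2}^\top H_k^{-1}m_{k2}.$$
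By (S.2), $\sup_BK\|m\|=o_P(1)$. Thus, w.h.p., $\pi_k^+\ge\kappa_1/(2K)$, $\sigma_k^+>0$, and the maximizer of $Q$ is unique. The same formulas, (S.2) and Condition 4(i) yield
$$N(\theta^+)\le CK\|m(\theta)\|\le CK\|m(\theta^*)\|+\tfrac12N(\theta).\tag{S.3}$$
The first term on the right is $O_P(K\sqrt{s/n})=o_P(h)$. Hence, w.h.p., $N(\theta^+)<h$ for every $\theta\in B$.

Let $\widehat\theta$ be a maximizer of $\mathcal L$ over $B$, chosen as a measurable function of $y$. Jensen's inequality gives
$$\mathcal L(\theta^+)-\mathcal L(\theta)\ge Q(\theta^+)-Q(\theta),$$
and the right side is positive unless $\theta^+=\theta$. Since $\widehat\theta^+\in B$, we must have $\widehat\theta^+=\widehat\theta$. So $\widehat\theta$ is interior to $B$ and is a local maximizer of $\mathcal L$. Moreover, (S.3) gives
$$N(\widehat\theta)=O_P(K\sqrt{s/n}).\tag{S.4}$$
From now on, $\delta_k$, $\Delta_{ik}$ and $r_{ik}$ are evaluated at $\widehat\theta$.

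**Step 2: the upper-level scores.** Write
$$L_{ik}(\widehat\theta)r_{ik}=L_{ik}^*e_{ik}+\Delta_{ik}e_{ik}-L_{ik}(\widehat\theta)v_i^\top\delta_k.$$
Multiply by $x_{ij}/n$, sum over $i$, and regard the result as a vector indexed by $k$.

By (S.1), $\sum_{i,k}E(L_{ik}^*e_{ik})^2\le Cn$. So Lemma 1 shows that, w.h.p., the first term is within $C\sqrt{\log p/n}$ of its mean for all $j$. The second has norm at most $CN(\widehat\theta)$ by Lemma 2(b). The third has norm at most $M\|\delta\|$ by the Cauchy–Schwarz inequality.

Also, $\max_k|\widehat\sigma_k/\sigma_k^*-1|=o_P(1)$, and returning to the original units divides the scores by $\tau\ge1$. Condition 3(iii) and (S.4) therefore give, w.h.p. and in the original units,
$$\max_{j\notin\mathcal S_1}\|U_j^u(\widehat\theta^u)\|\le\{\tfrac12+o_P(1)\}\lambda_1+C\sqrt{\log p/n}+o_P(\rho_1).\tag{S.5}$$

**Step 3: comparison with the latent labels.** Consider the lower level. Let $z_{ik}$ indicate that observation $i$ comes from subgroup $k$, and put $Z_k=\operatorname{diag}(z_{ik})_{i\le n}$. We use the joint law of $(y,z)$ in both directions:

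- Given $z$, the entries $e_{ik}$ with $z_{ik}=1$ are independent $N(0,\sigma_k^{*2})$.
- Given $y$, the labels are independent over $i$, $E(z_{ik}\mid y)=L_{ik}^*$, and $\widehat\theta$ is fixed.

Let $V$ have rows $v_i^\top$, and put $\Gamma_k=V^\top Z_kV/n$. The Chernoff bound of Step 1 also gives $\Gamma_k\succeq\kappa_1I/(2K)$ for all $k$, w.h.p. This event depends only on $z$. Define
$$W_k=\operatorname{diag}\{L_{ik}(\widehat\theta)\}_{i\le n},\qquad D_k=(W_k-Z_k)r_k,\qquad d_k=V^\top D_k/n,$$
where $r_k=e_k-V\delta_k$ is the vector of residuals. Let $P_k$ be the orthogonal projection onto the column space of $Z_kV$. Substituting $W_kr_k=Z_ke_k-Z_kV\delta_k+D_k$ into the normal equations $V^\top W_kr_k=0$ gives
$$\delta_k=\Gamma_k^{-1}V^\top Z_ke_k/n+\Gamma_k^{-1}d_k,\qquad W_kr_k=(I-P_k)Z_ke_k+D_k-Z_kV\Gamma_k^{-1}d_k.\tag{S.6}$$

*The remainder.* Split $D_{ik}=\Delta_{ik}r_{ik}+(L_{ik}^*-z_{ik})r_{ik}$. Lemma 2(b,c) controls the first part. Given $y$, the second part is centered and independent over $i$, with total variance
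$$\sum_{i,k}L_{ik}^*(1-L_{ik}^*)r_{ik}^2\le\sum_iw_i\le2n\eta.$$
Apply Markov's inequality conditionally on $y$, using $\|v_i\|^2\le Cs$. With (S.4) and Condition 4(ii), this gives
$$\|(d_k)_k\|=O_P\big\{(K\mu^2\eta+\sqrt\eta)\sqrt{s/n}\big\}=o_P(\rho_2/K).\tag{S.7}$$
Applying Lemma 1 conditionally on $y$ in place of Markov's inequality gives, w.h.p.,
$$\max_j\|(X_j^\top D_k/n)_k\|\le C\sqrt{\log p/n}+o_P(\rho_2).\tag{S.8}$$

*The coefficients.* Multiply the first identity in (S.6) by $\Sigma^{-1/2}$. Given $z$, its first term is centered, with covariance
$$\sigma_k^{*2}\Sigma^{-1/2}\Gamma_k^{-1}\Sigma^{-1/2}/n\preceq(CK/n)I.$$
Its second term has norm at most $CK\|d_k\|$. Keeping the $Ks_2$ coordinates that belong to $\mathcal S_2$, and using (S.7), we obtain
$$\|(\widehat b_{k,\mathcal S_2}-b^*_{k,\mathcal S_2})_k\|=O_P(K\sqrt{s_2/n})+o_P(\rho_2)=o_P(\rho_2).\tag{S.9}$$

*The scores.* Multiply the second identity in (S.6) by $X_j^\top/n$. Given $z$, the first term is a centered Gaussian vector indexed by $k$. Since $P_k$ commutes with $Z_k$, its total variance is at most $\sum_k\sigma_k^{*2}\|Z_kX_j\|^2/n^2\le C/n$. By Gaussian concentration and a union bound, its norm is at most $C\sqrt{\log p/n}$ for all $j$, w.h.p.

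The second term is bounded in (S.8). The $k$th entry of the third is at most $M(d_k^\top\Gamma_k^{-1}d_k)^{1/2}\le C\sqrt K\|d_k\|$ in absolute value. As $\widehat\sigma_k\ge\kappa_1/2$, we conclude that, w.h.p.,
$$\max_j\|U_j^l(\widehat\theta^l)\|\le C\sqrt{\log p/n}+o_P(\rho_2).\tag{S.10}$$

**Step 4: the penalty.** Work in the original units. Let $\widehat\beta_k$ be the upper-level $\widehat b_k$. Let $\widehat\alpha_k$ and $\widehat\gamma_k$ be the restrictions of the lower-level $\widehat b_k$ to $\mathcal S_1$ and $\mathcal S_2$. Pad all three with zeros, and take the standard deviations and mixing probabilities from $\widehat\theta^u$ and $\widehat\theta^l$. By (S.4) and (S.9), with $\tau$ the upper-level scale,
$$\|\widehat\Omega-\Omega^*\|=O_P(\tau K_l\sqrt{s/n})=o_P(\rho_1),\qquad\|\widehat\gamma-\gamma^*\|=o_P(\rho_2).$$
This gives the bounds in conclusions 1 and 2. W.h.p., the two errors are also below $\lambda_1/2$ and $\lambda_2/2$. By the signal assumption, the entries of $\widehat\alpha$ on $\mathcal S_1$ then exceed $a\lambda_1$ in absolute value, and those of $\widehat\gamma$ on $\mathcal S_2$ exceed $a\lambda_2$. This gives conclusion 3, and it shows that the penalties on the nonzero groups are locally constant.

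It remains to prove local maximality. Write the parameter as $(\omega_0,(\omega_g)_g)$, where $g$ ranges over the groups that vanish at the estimate. These are of two kinds:

- $(\beta_{\cdot j},\alpha_{\cdot j})$ for $j\notin\mathcal S_1$, with tuning parameter $\lambda_g=\lambda_1$ and likelihood gradient $(U_j^u,U_j^l)$;
- $\gamma_{\cdot j}$ for $j\notin\mathcal S_2$, with tuning parameter $\lambda_g=\lambda_2$ and likelihood gradient $U_j^l$.

By (S.5) and (S.10), if $A$ is large enough, then w.h.p. every such gradient has norm below $0.8\lambda_g$ at the estimate.

Fix such a sample and put $F=\mathcal L^u+\mathcal L^l$. There are finitely many groups, and $\nabla F$ is continuous. So the mean value theorem and Condition 5 give, in a neighborhood of the estimate,
$$F(\omega_0,(\omega_g)_g)-F(\omega_0,0)\le\sum_g0.9\lambda_g\|\omega_g\|\le\sum_gP(\|\omega_g\|,\lambda_g).$$
Step 1 gives $F(\omega_0,0)\le F(\widehat\omega_0,0)$ locally, and the other penalty terms are locally constant. Hence the estimate is a local maximizer of (2.1). ∎

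**Remarks:** If $s=o(K_ls_2\log p)$, Step 3 can be omitted. In that case (S.4) already implies (S.9), and Step 2 applied to the lower level gives (S.10).

## S2 Examples

Take $K_u=1$, $K_l=2$ and $\mathcal S_2=\{j_0\}$. Let $X$ have entries $\pm1$, with $X_{\mathcal S}^\top X_{\mathcal S}=nI$ and with $X_{j_0}$ orthogonal to all other columns. Set $\pi_k^{l*}=1/2$, $\sigma_k^{l*}=1$, and $\alpha_{kj}^*=1$ for $j\in\mathcal S_1$. Set
$$\gamma^*_{1j_0}=\bar\gamma+t,\qquad \gamma^*_{2j_0}=\bar\gamma-t,\qquad t=C_1\sqrt{\log s},$$
where $C_1$ is a large constant. Assume $s^2\log p=o(n)$ and $\log s=o(\log p)$. Use MCP, with $\lambda_1=A\rho_1$ and $\lambda_2=A\rho_2$.

The upper-level target has $\beta_1^*=\alpha_1^*$ and $(\sigma^{u*})^2=1+\bar\gamma^2+t^2$. Take $\tau=\sigma^{u*}$. This level has no overlap, and it satisfies Condition 3(i,ii).

At the lower level, the two means differ by $2t$ for every $i$, and they move by $o(1)$ over $B$. Let $\varepsilon_i$ be the noise. If $|\varepsilon_i|\le t/2$, then $L_{i1}L_{i2}\le C\exp(-t^2/2)$ on $B$. In every case, $w_i\le C(t+|\varepsilon_i|)^4\sup_BL_{i1}L_{i2}$. Gaussian tail bounds give $\eta\le C\exp(-t^2/C)$, so Condition 4 holds for large $C_1$.

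**Example 1.** If $\bar\gamma=0$, then $EU_j^u(\theta^*)=0$ for all $j$, and every hypothesis of Theorem 1 holds. One may take $s\asymp n^{1/4}$ and $\log p\asymp n^{1/8}$, so that $s_1\gg s_2\log p$. Here the upper-level scale grows like $\sqrt{\log s}$, which is why we allow $\tau$ to diverge.

**Example 2.** If $\bar\gamma=2t$ and $s$ is fixed, every hypothesis except Condition 3(iii) holds. At any point within $o(1)$ of $\Omega^*$, the derivative of $\mathcal L^u$ in $\beta_{1j_0}$ is
$$\frac{X_{j_0}^\top y/n-\beta_{1j_0}}{(\sigma^u)^2}=\frac{\bar\gamma}{(\sigma^{u*})^2}+o_P(1).$$
The penalty changes at rate at most $\lambda_1\to0$, so increasing $\beta_{1j_0}$ increases (2.1). No consistent local maximizer exists, and any valid version of the theorem must exclude this case.

## References

Balakrishnan, S., M. J. Wainwright, and B. Yu (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics 45*(1), 77–120.

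Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Dempster, A. P., N. M. Laird, and D. B. Rubin (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B 39*(1), 1–38.

Dümbgen, L., S. A. van de Geer, M. C. Veraar, and J. A. Wellner (2010). Nemirovski's inequalities revisited. *American Mathematical Monthly 117*(2), 138–160.

Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association 96*(456), 1348–1360.

Fan, J. and J. Lv (2011). Nonconcave penalized likelihood with NP-dimensionality. *IEEE Transactions on Information Theory 57*(8), 5467–5484.

Hao, B., W. W. Sun, Y. Liu, and G. Cheng (2018). Simultaneous clustering and estimation of heterogeneous graphical models. *Journal of Machine Learning Research 18*(217), 1–58.

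Khalili, A. and J. Chen (2007). Variable selection in finite mixture of regression models. *Journal of the American Statistical Association 102*(479), 1025–1038.

Li, R., Q. Zhang, and S. Ma (2023). Regulation-incorporated gene expression network-based heterogeneity analysis. arXiv:2308.03946.

Ma, S. and J. Huang (2017). A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association 112*(517), 410–423.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*(4), 389–434.

Wang, R., S. Zhang, and S. Ma (in press). Effects-nested multi-level supervised heterogeneity analysis. *Statistica Sinica*. doi:10.5705/ss.202025.0147.
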